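# Robust estimation of the conditional stable tail dependence function under a fixed proportion of gross errors

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how far a small fixed proportion $\varepsilon$ of outliers can distort a bivariate conditional stable tail dependence function $L$. The margins are unknown, and the clean distribution satisfies a given second order bound of order $\beta$. Suppose that each outlier lies beyond the clean distribution in at least one coordinate and is otherwise arbitrary. Then $L$ is identifiable for all small $\varepsilon$ if and only if it is neither logistic nor Marshall–Olkin. The unavoidable bias has exact order $\varepsilon^{\beta\theta/(\beta+\theta)}$ at the logistic function with parameter $\theta$, and $\varepsilon^{\beta/(\beta+1)}$ at the remaining Marshall–Olkin functions. An overlap $\tau$ between outliers and clean data adds a term of exact order $\tau^{\beta/(\beta+1)}$. We also find the breakdown point of every $L$ up to a constant factor. Under a Hölder condition in the covariate, and given bounds on $\varepsilon$ and $\tau$, one rank-based estimator attains all these orders of bias. Outside the two families, for sufficiently small $\varepsilon$, overlap and bandwidth, it misclassifies a bounded number of observations on average and is asymptotically equivalent to the empirical estimator computed from the clean data.

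**Keywords** Breakdown point · Local estimation · Maximum bias · Outlier detection · Stable tail dependence function

## 1 Introduction

Inference on extremal dependence rests on the few largest observations of a sample, and these are also the observations most likely to be gross errors. Whether the two can be told apart is a basic question for robust extreme value statistics (Dell'Aquila and Embrechts 2006). We study it for the stable tail dependence function of Huang (1992), in the regression setting of Goegebeur et al. (2023). These authors construct an estimator from the density power divergence of Basu et al. (1998). They prove its asymptotic normality for clean data and examine contamination by simulation. The identification of the outliers is the first of their open problems.

Let $Y=(Y^{(1)},Y^{(2)})$ be a response and $X\in\mathbb R^d$ a covariate. The clean law $P_x$ of $Y$ given $X=x$ has unknown continuous margins $F_j(\cdot|x)$. At a fixed position $x_0$, the target is
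$$L(u)=L(u|x_0):=\lim_{t\downarrow0}t^{-1}P_{x_0}\big(1-F_1(Y^{(1)}|x_0)\le tu_1\ \text{ or }\ 1-F_2(Y^{(2)}|x_0)\le tu_2\big).$$
Write $|u|:=\max(|u_1|,|u_2|)$. The possible limits form the set $\mathbb L$ of convex functions on $[0,\infty)^2$ that are homogeneous of order one and satisfy $|u|\le L(u)\le u_1+u_2$ (de Haan and Ferreira 2006, Chap. 6). They are nondecreasing and 1-Lipschitz in each argument. We denote by $\|\cdot\|_\infty$ the supremum norm on $[0,1]^2$.

We describe contamination by two numbers. For a law $P$ with margins $F_1,F_2$, let $\mathcal N(P;\varepsilon,\tau)$ be the set of mixtures $(1-\pi)P+\pi Q$ such that
$$\pi\le\varepsilon,\qquad \pi\,Q\big(1-F_1(Y^{(1)})>\tau,\ 1-F_2(Y^{(2)})>\tau\big)\le\tau.\tag{1}$$
Thus, apart from a mass $\tau$, each outlier reaches the clean $(1-\tau)$-quantile in at least one coordinate. Nothing else is required of $Q$. We call $\tau$ the *overlap*.

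The choice $\tau=\varepsilon$ gives the full neighborhood of Huber (1964). The choice $\tau=0$ gives outliers beyond the clean range, with no gap required. For unbounded margins, gross errors correspond to small positive $\tau$. For instance, if the margins are Pareto with index $\alpha$ and an error multiplies a coordinate by $\lambda>1$, one can take $\tau=\lambda^{-\alpha}$. The idea of treating the amount of contamination and its overlap separately comes from parametric robustness, see Fujisawa and Eguchi (2008).

Even the case $\tau=0$ defeats the usual methods. If $Q$ lies beyond $P$ in both coordinates, the tail dependence of the mixture is that of $Q$, however small $\pi>0$ is. We show that the clean function can nevertheless be recovered, under a second order bound and for small $\varepsilon$, with exactly two families of exceptions. These are the logistic functions
$$L(u)=(u_1^\theta+u_2^\theta)^{1/\theta},\qquad1\le\theta\le\infty,$$
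and the Marshall–Olkin functions
$$L(u)=\max(u_1+a_2u_2,\ a_1u_1+u_2),\qquad a_1,a_2\in[0,1].$$
We denote their union by $\mathcal E$. For every $L$, exceptional or not, we obtain the exact order of the unavoidable bias for small $\varepsilon$ and $\tau$. Both simulation models of Goegebeur et al. (2023) happen to belong to $\mathcal E$.

The relation to earlier work is as follows. For clean data, Drees and Huang (1998) give optimal rates without covariates, and Gardes and Girard (2015) and Escobar-Bach et al. (2018b, 2020) study local estimators. Escobar-Bach et al. (2017, 2018a) propose other divergence-based estimators. To our knowledge, none of these papers determines the error attainable under a fixed proportion of outliers. The closest results are univariate. Bhattacharya et al. (2019) trim the Hill estimator adaptively and obtain optimal rates when $o(k)$ of the $k$ order statistics used are outliers. See also Bhattacharya and Beirlant (2019), and Zou et al. (2020) for missing extremes. These methods use a model for the marginal tail. Here there is no such model, and the outliers may be far more numerous than the order statistics used. Our arguments rely instead on how dependence changes under right truncation, an operation studied for copulas by Hofert (2021).

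Section 2 gives the unavoidable bias and the breakdown point. Section 3 introduces the estimator and treats outlier detection. Section 4 discusses limitations and open questions. All proofs are in the Appendix.

## 2 Identification of $L(\cdot|x_0)$ in case of gross errors

Call a finite measure $\mu$ on $\mathbb R^2$ *regular* if it has atomless margins or is the counting measure of a finite set without ties. Such sets are identified with their counting measures. Define
$$A_j^\mu(t):=\big\{y:\mu\{y':y_j'\ge y_j\}\le t\big\},\qquad \ell_\mu(u):=\mu\big(A_1^\mu(u_1)\cup A_2^\mu(u_2)\big).$$
For a probability $P$, $\ell_P(u)$ is the probability that $1-F_j(Y^{(j)})\le u_j$ for some $j$. For a set $S$, $\ell_S(u)$ counts the points that are among the $\lfloor u_j\rfloor$ largest in coordinate $j$ for some $j$.

Throughout, $\beta>0$ and $M\ge\max(2,5^\beta)$ are given.

**Assumption $(\mathcal D)$** The law $P$ has continuous margins, and there is $L_P\in\mathbb L$ such that $|\ell_P(u)-L_P(u)|\le M|u|^{1+\beta}$ for all $u\in[0,1]^2$.

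Let $\mathcal P$ be the class of such laws. Some quantitative condition of this kind is necessary, since otherwise the mixture could itself be regarded as clean. Set
$$\mathrm{Bias}(L;\varepsilon,\tau):=\sup\big\{\|L_{P'}-L\|_\infty:\ P,P'\in\mathcal P,\ L_P=L,\ \mathcal N(P;\varepsilon,\tau)\cap\mathcal N(P';\varepsilon,\tau)\ne\emptyset\big\}.$$
This is a modulus of the type used by He and Simpson (1993). Two laws $P,P'$ as in the definition can generate the same data. Hence any estimator, at any sample size, has expected error at least $\|L_{P'}-L\|_\infty/2$ under one of them. The same holds in the regression problem, by taking laws that do not depend on $x$.

To state the results, we describe the effect of trimming. For $b\in[0,\infty)^2$, let $\mu_b$ be the restriction of $\mu$ to the complement of $A_1^\mu(b_1)\cup A_2^\mu(b_2)$. Then, for $u\ge b$ componentwise,
$$\ell_{\mu_b}\big(\ell_\mu(u_1,b_2)-\ell_\mu(b),\ \ell_\mu(b_1,u_2)-\ell_\mu(b)\big)=\ell_\mu(u)-\ell_\mu(b).\tag{2}$$
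Accordingly, we define $T_bL$ on $[0,\infty)^2$ by
$$T_bL\big(L(u_1,b_2)-L(b),\ L(b_1,u_2)-L(b)\big):=L(u)-L(b),\qquad u\ge b.\tag{3}$$
We check in the Appendix that this is unambiguous. Call $(b,b')$ *admissible* if $b_1b_1'=b_2b_2'=0$ and $\max(|b|,|b'|)=1$. Put
$$\|f\|_\beta:=\sup_{v\ge0}\frac{|f(v)|}{(1+|v|)^{1+\beta}},\qquad \Delta(L):=\inf\big\{\|T_bL-T_{b'}L'\|_\beta:\ L'\in\mathbb L,\ (b,b')\text{ admissible}\big\}.$$
Two competing explanations of the same data must agree once each is trimmed to their common range. The number $\Delta(L)$ measures how difficult such an agreement is.

**Theorem 1** *Let $L\in\mathbb L$. Then $\Delta(L)=0$ if and only if $L\in\mathcal E$. Moreover, the breakdown point $\varepsilon^*(L):=\sup\{\varepsilon\in[0,1/4]:\mathrm{Bias}(L;\varepsilon,0)=0\}$ satisfies*
$$\frac14\Big(\frac{\Delta(L)}{24M}\Big)^{1/\beta}\le\varepsilon^*(L)\le5\Big(\frac{2\Delta(L)}{M}\Big)^{1/\beta}.$$

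The two families fail for different reasons. A Marshall–Olkin function is unchanged by a suitable trimming, which is a form of the lack of memory property of Marshall and Olkin (1967). For a logistic function, trimming the first coordinate has the same effect as trimming the second. All other functions, such as the nondegenerate Hüsler–Reiss functions, have a positive breakdown point.

For $L\in\mathcal E$, let $\theta$ be the logistic parameter if $L$ is logistic, and let $\theta:=1$ otherwise. With the convention $\theta/(\beta+\theta)=1$ for $\theta=\infty$, set
$$\begin{aligned}R_L(\varepsilon)&:=\varepsilon^{\beta\theta/(\beta+\theta)},&\varepsilon_L&:=1/4,&&\text{if }L\in\mathcal E,\\ R_L(\varepsilon)&:=0,&\varepsilon_L&:=\tfrac18\{\Delta(L)/(96M)\}^{1/\beta},&&\text{if }L\notin\mathcal E.\end{aligned}$$
Our main result is the following.

**Theorem 2** *For every $L\in\mathbb L$ there are $c_1,c_2>0$, depending only on $L$, $M$ and $\beta$, such that for all $0\le\tau\le\varepsilon\le\varepsilon_L$,*
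$$c_1\big\{\tau^{\beta/(\beta+1)}+R_L(\varepsilon)\big\}\le\mathrm{Bias}(L;\varepsilon,\tau)\le c_2\big\{\tau^{\beta/(\beta+1)}+R_L(\varepsilon)\big\}.$$

Outside $\mathcal E$, only the overlap matters in this range. At a Marshall–Olkin function other than $|u|$, gross errors are as harmful as arbitrary contamination. The logistic family lies in between. For example, when $\beta=1$ and $\theta=2$, the bias is of order $\varepsilon^{2/3}$ for gross errors and $\varepsilon^{1/2}$ for arbitrary contamination.

## 3 Estimation of $L(\cdot|x_0)$ and detection of the outliers

We observe independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$.

**Assumption $(\mathcal C)$** Near $x_0$, the covariate has a density bounded away from zero and infinity, and the law of $Y_i$ given $X_i=x$ is a mixture $(1-\pi(x))P_x+\pi(x)Q_x$ satisfying (1), with the margins of $P_x$.

An observation is *clean* if it is drawn from the first component. No smoothness is imposed on $\pi(x)$ or $Q_x$. For the clean laws, put $V_j:=1-F_j(Y^{(j)}|x_0)$.

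**Assumption $(\mathcal H)$** There are $H,s>0$ and $\gamma\in[0,1]$ such that, for $x$ near $x_0$ and $u\in[0,1]^2$,
$$\big|(P_x-P_{x_0})(V_1<u_1\text{ or }V_2<u_2)\big|\le H\|x-x_0\|^s|u|^\gamma.$$

A Hölder condition on the joint conditional distribution function gives $\gamma=0$. A constant copula with Pareto margins whose indices are Hölder in $x$ allows any $\gamma<1$, and allows $\gamma=1$ if only the scales vary, in a Hölder way.

Fix a bandwidth $h$. Let $S$ be the set of responses with $\|X_i-x_0\|\le h$, with ties broken arbitrarily. Put $N:=\#S$ and $m:=\lfloor2\varepsilon N\rfloor$. For $q\in\{0,\dots,m\}^2$, the set $S_q$ is obtained by deleting the $q_1$ largest points in the first coordinate and the $q_2$ largest in the second. We measure its departure from homogeneity, over all scales, by
$$D(q):=\min_{L'\in\mathbb L}\ \sup_{u\ge0}\big\{|\ell_{S_q}(u)-L'(u)|-g(|u|)\big\},\qquad g(t):=Mt\big\{\varepsilon^\beta+(2t/N)^\beta\big\}.$$
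Let $\widehat q$ minimize $D$ and put $\widehat S:=S_{\widehat q}$. The points of $S\setminus\widehat S$ are declared outliers. For a tail fraction $p\in(0,1]$ and $k:=pN$, the estimator is
$$\widehat L(u|x_0):=k^{-1}\ell_{\widehat S}(ku),$$
with $\widehat L:=0$ if $N=0$. It depends on the responses only through their ranks. It does not use $\theta$, nor whether $L\in\mathcal E$.

In the next two theorems $\varepsilon>0$ is fixed, while $\tau$ may depend on $n$. The constant $c$ depends only on $L$, $d$, $M$, $\beta$, $H$, $s$, $\gamma$ and the bounds on the covariate density. The constant $c_\varepsilon$ may also depend on $\varepsilon$.

**Theorem 3** *Assume $(\mathcal D)$ for $P_{x_0}$, $(\mathcal H)$, and $(\mathcal C)$ with $\tau\le\varepsilon\le\varepsilon_L$. Let*
$$r_n:=n^{-1/\kappa},\qquad\kappa:=2+\frac1\beta+\frac ds\Big(1+\frac{1-\gamma}\beta\Big),$$
*and choose $h^s=r_n^{1+(1-\gamma)/\beta}$ and $p=\max(r_n^{1/\beta},\tau^{1/(\beta+1)})$. Then, for $n$ large,*
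$$\mathbb E\|\widehat L-L\|_\infty\le c\,\mathrm{Bias}(L;\varepsilon,\tau)+c_\varepsilon r_n.$$

Here $r_n$ is the rate obtained by balancing bias and variance for clean data. Outside $\mathcal E$, a stronger comparison with clean data holds. Let $S^\circ$ be the set of clean points of $S$, and let $\widehat L^\circ(u):=k^{-1}\ell_{S^\circ}(ku)$. Put $\rho_n:=h^{s/(1-\gamma)}$ if $\gamma<1$, and $\rho_n:=0$ if $\gamma=1$.

**Theorem 4** *Assume $(\mathcal D)$ for $P_{x_0}$ with $L\notin\mathcal E$, $(\mathcal H)$, and $(\mathcal C)$ with $\tau\le\varepsilon\le\varepsilon_L$. If $h\to0$ and $nh^d\to\infty$, then, for $n$ large,*
$$\mathbb E\,\#(\widehat S\,\triangle\,S^\circ)\le c\,\tau nh^d+c_\varepsilon(1+\rho_nnh^d).$$
*If also $pnh^d\to\infty$ and $(\tau+\rho_n)\sqrt{nh^d/p}\to0$, then*
$$\sqrt{pnh^d}\,\|\widehat L-\widehat L^\circ\|_\infty\xrightarrow{\ \mathbb P\ }0.$$

The window may contain of the order of $\varepsilon nh^d$ outliers. Yet the expected number of misclassified points is bounded as soon as $(\tau+\rho_n)nh^d$ is bounded. Under the conditions of the second statement, any functional limit theorem for $\widehat L^\circ$ at rate $\sqrt{pnh^d}$ holds for $\widehat L$ with the same limit. In that regime, robustness costs no asymptotic efficiency relative to $\widehat L^\circ$.

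## 4 Concluding remarks

Homogeneity of the tail is enough to separate gross errors from extremes, except in the two classical families above. The results have the following limitations.

- **Size of the breakdown point.** Theorem 1 is sharp only up to a factor depending on $\beta$, and the guaranteed value $\varepsilon_L$ can be very small. We have made no numerical study, and we do not claim that the 10% contamination simulated by Goegebeur et al. (2023) can be removed.
- **Tuning.** The trimming uses $M$, $\beta$ and $\varepsilon$. The choice of $h$ and $p$ also uses $s$, $\gamma$ and $\tau$. How much of this can be learned from the data is open.
- **Other outliers.** Outliers that are not large in either coordinate count towards $\tau$. Improving on Theorem 2 for them requires further assumptions.
- **Higher dimensions.** The operator $T_b$ has an obvious analogue for more than two responses, but our description of the exceptional set is bivariate.

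## Appendix

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $\varepsilon$, $\tau$, $n$ or the competing function $L'$.

### Auxiliary results on trimming

An *upper half-plane* in coordinate $j$ is a set $\{y:y_j\in I\}$, where $I$ is empty or an interval unbounded to the right. For fixed $j$ these sets are nested, so two of them with equal mass differ by a null set. Put $\iota:=0$ for measures with atomless margins and $\iota:=2$ for counting measures. For regular $\mu$ and upper half-planes $A_1,A_2$ in the respective coordinates, we get
$$\ell_\mu(\mu(A_1),\mu(A_2))=\mu(A_1\cup A_2),\qquad|\ell_\mu(u)-\ell_\mu(u')|\le|u_1-u_1'|+|u_2-u_2'|+\iota.\tag{4}$$
The first identity, applied to $\mu_b$ and $A_j^\mu(u_j)$, gives (2).

Let $\|\cdot\|_1$ be the total variation norm. If $\mu$ and $\nu$ are regular of the same kind, the nested sets $A_j^\mu(t)$ and $A_j^\nu(t)$ differ in $\nu$-mass by at most $\|\mu-\nu\|_1$. Hence
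$$|\ell_\mu(u)-\ell_\nu(u)|\le3\|\mu-\nu\|_1.\tag{5}$$

For $|u|\le1$, both $\ell_P(u)$ and $L(u)$ lie in $[|u|,2|u|]$. For $|u|>1$ their difference is at most $2|u|$. By the choice of $M$, the inequality in $(\mathcal D)$ is therefore automatic for all $|u|\ge1/5$.

The *union function* of a measure on $[0,\infty)^2$ assigns to $u$ the mass of $\{U_1\le u_1\text{ or }U_2\le u_2\}$. For each $L\in\mathbb L$ there is a copula $C_L$ whose union function equals $L$ on $[0,1/2]^2$. This is a generalized Pareto copula, up to reflection (Falk et al. 2019). To construct it, recall that $u_1+u_2-L(u)$ is the distribution function of a measure whose margins are dominated by Lebesgue measure. Restrict this measure to $[0,1/2]^2$. Pair the missing part of each margin on $[0,1/2]$ with an independent uniform variable on $(1/2,1]$. Spread the remaining mass uniformly on $(1/2,1]^2$. If $U\sim C_L$, the law of $-U$ belongs to $\mathcal P$.

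By continuity, every $v\ge0$ occurs as an argument in (3), for some $u\ge b$ with
$$v_j\le u_j\le v_j+L(b)\le v_j+2|b|.$$
If $\mu$ is a large multiple of the law of $-U$, then $\ell_\mu=L$ on a large square. So (2) and (4) show that $T_bL$ is well defined and 1-Lipschitz in each argument. Also,
$$|T_bL(v)-L(v)|\le L(b)\le2|b|,\qquad T_{tb}L(tv)=t\,T_bL(v)\quad(t>0).\tag{6}$$

We use the following observation three times. Suppose that $f$ satisfies the inequality in (4), and that a point $(\tilde v,f(\tilde v))$ is within $\eta$ of $(v,T_bL(v))$ in each of its three coordinates. Then $|f(v)-T_bL(v)|\le3\eta+\iota$. Comparing (2) with (3) at the same $u$ gives, for nondecreasing $e$,
$$|\ell_\mu(u)-L(u)|\le e(|u|)\ \text{ for all }u\quad\Longrightarrow\quad|\ell_{\mu_b}(v)-T_bL(v)|\le6e(|v|+2|b|)+\iota.\tag{7}$$
Replacing first $L$ by $L'$, and then $(b,u)$ by $(b',u\vee b')$, gives
$$|T_bL(v)-T_{b'}L'(v)|\le6\|L-L'\|_\infty(|v|+2|b|)+12|b-b'|.\tag{8}$$

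**Lemma 1** *Let $\nu$ and $\nu'$ be the restrictions of one regular measure to the complements of $A_1\cup A_2$ and $A_1'\cup A_2'$, where $A_j,A_j'$ are upper half-planes in coordinate $j$. Put $b_j:=\nu(A_j')$, $b_j':=\nu'(A_j)$ and $B:=\max(|b|,|b'|)$. Suppose that $L,L'\in\mathbb L$ satisfy*
$$|\ell_\nu(u)-L(u)|\le e(|u|),\qquad|\ell_{\nu'}(u)-L'(u)|\le e(|u|),\qquad u\ge0,$$
*where $e$ is nondecreasing and $e(\lambda t)\le\lambda^{1+\beta}e(t)$ for $\lambda\ge1$. Then $\|\nu-\nu'\|_1\le2B$, and*
$$|T_bL(v)-T_{b'}L'(v)|\le12e(|v|+2B)+2\iota,\tag{9}$$
$$\Delta(L)B\le12e(2B)+2\iota.\tag{10}$$

*Proof* Since $A_j$ and $A_j'$ are nested, $b_jb_j'=0$. Both $\nu_b$ and $\nu'_{b'}$ equal the restriction of the original measure to the complement of all four half-planes. This gives $\|\nu-\nu'\|_1\le\sum_j(b_j+b_j')\le2B$, and (7) gives (9). If $B>0$, the pair $(b/B,b'/B)$ is admissible. Put $v=Bw$ in (9), and use (6) and $e(B|w|+2B)\le(1+|w|)^{1+\beta}e(2B)$ to obtain (10). $\square$

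### The exceptional functions

**Lemma 2** *$\Delta(L)=0$ if and only if $L\in\mathcal E$.*

*Proof* For any $L\in\mathbb L$, every $v\ge0$ can be written as $v=(L(y,1)-1,L(1,z)-1)$ with $y,z\ge0$. By (3),
$$T_{(1,0)}L(v)=L(L(y,1),z)-1,\qquad T_{(0,1)}L(v)=L(y,L(1,z))-1.\tag{11}$$
For a logistic function these expressions agree. A Marshall–Olkin function with some $a_j=1$ is logistic with $\theta=1$. If $a_1,a_2<1$, take $b'$ proportional to $(1-a_2,1-a_1)$ with $|b'|=1$. The two linear forms defining $L$ agree at $b'$, so $L(b'+w)=L(b')+L(w)$ for $w\ge0$. Hence $T_{b'}L=L=T_0L$. Thus $\Delta$ vanishes on $\mathcal E$.

Conversely, let $\Delta(L)=0$. The set $\mathbb L$ and the set of admissible pairs are compact. By (8), $T_bL=T_{b'}L'$ for some $L'$ and some admissible pair. By (6), $L-L'$ is bounded, so $L'=L$ by homogeneity.

The functions $t\mapsto L(1,t)-t$ and $t\mapsto L(t,1)-t$ are nonincreasing. Call their limits at infinity $a_1,a_2\in[0,1]$. As $v_1,v_2\to\infty$, the point $u$ in (3) satisfies
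$$u=v+\sigma(b)+o(1),\qquad\sigma(b):=\big(L(b)-a_2b_2,\ L(b)-a_1b_1\big).$$
At any $w\in(0,\infty)^2$ where $L$ is differentiable, it follows that
$$T_bL(tw)-tL(w)\to\nabla L(w)\cdot\sigma(b)-L(b),\qquad t\to\infty.$$
Consequently, at all such points,
$$\nabla L(w)\cdot\{\sigma(b)-\sigma(b')\}=L(b)-L(b').$$

*Case 1: $\sigma(b)\ne\sigma(b')$.* All gradients lie on one line and in $[0,1]^2$. By convexity and homogeneity, $L(u)=\sup_w\nabla L(w)\cdot u$. So $L$ is the maximum of two linear forms with coefficients in $[0,1]$. Since $L(1,0)=L(0,1)=1$, it is a Marshall–Olkin function.

*Case 2: $\sigma(b)=\sigma(b')$, and one of $b,b'$ is zero.* Say $b'=0$. Then $a_1b_1=L(b)\ge1$, so $a_1=1$. Therefore $L(1,t)\ge1+t$ for all $t$, and $L(u)=u_1+u_2$.

*Case 3: $\sigma(b)=\sigma(b')$, and neither of $b,b'$ is zero.* Up to exchanging them, $b=(b_1,0)$ and $b'=(0,b_2')$. The equality reads $b_1=(1-a_2)b_2'$ and $b_2'=(1-a_1)b_1$, which forces $b_1=b_2'=1$. By (11) and homogeneity, $y\circ z:=L(y,z)$ is associative on $(0,\infty)$.

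We conclude by the classical argument of Bohnenblust (1940). Let $\lambda_i:=1\circ\dots\circ1$, with $i$ factors. This sequence is nondecreasing, and $\lambda_{i+j}=\lambda_i\circ\lambda_j$ and $\lambda_{ij}=\lambda_i\lambda_j$. Enclosing powers of $i$ between consecutive powers of 2 shows that $\lambda_i=i^\alpha$, where $\alpha=\log_2L(1,1)\in[0,1]$. If $\alpha=0$, then $L(u)=|u|$. Otherwise $L(i^\alpha,j^\alpha)=(i+j)^\alpha$ for all $i,j$. By homogeneity and continuity, $L$ is then logistic with $\theta=1/\alpha$. $\square$

**Lemma 3** *Let $L,L'\in\mathbb L$ and $|b|,|b'|\le z$, and suppose that $\|T_bL-T_{b'}L'\|_\infty\le\delta$. Then:*

(i) *$\|L-L'\|_\infty\le\delta+4z$;*

(ii) *if $L$ is logistic with $1<\theta<\infty$, then $\|L-L'\|_\infty\lesssim\delta+z^\theta$;*

(iii) *if $L(u)=|u|$ and $z\le1/2$, then $\|L-L'\|_\infty\le2\delta$.*

*Proof* Part (i) follows from (6).

For (iii), note that $T_bL=L$ for every $b$. Apply (3) to $L'$ at $u=(1,1)$ and use convexity:
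$$L'(1,1)\le\max\{L'(1,\tfrac12),L'(\tfrac12,1)\}+\delta\le\tfrac12\{1+L'(1,1)\}+\delta.$$
Since $\|L'-L\|_\infty=L'(1,1)-1$, this proves (iii).

For (ii), we may assume that $\delta$ and $z$ are below a small constant depending on $\theta$, because $\|L-L'\|_\infty\le1$. With $l:=L(b)$, definition (3) gives
$$(T_bL(v)+l)^\theta=(v_1+l)^\theta+(v_2+l)^\theta-l^\theta.$$
Put $a:=l-L'(b')$, so that $|a|\le2z$. Applying (3) to $(L',b')$, we find functions $f_1,f_2$ such that
$$(L'(u)+a)^\theta=f_1(u_1)+f_2(u_2)+O(\delta),\qquad u\in[z,1]^2.\tag{12}$$

We first show that $a=O(\delta)$. Let
$$\Box f:=f(1,1)-f(1,\tfrac12)-f(\tfrac12,1)+f(\tfrac12,\tfrac12),\qquad\varphi(t):=\Box(L'+t)^\theta.$$
Using (12) on $\{\frac12,1\}^2$ gives $\varphi(a)=O(\delta)$. Using it on $\{\frac14,\frac12\}^2$, together with homogeneity, gives $\varphi(2a)=O(\delta)$. By (i), for $|t|\le4z$ the derivative $\varphi'(t)$ is close to $\theta\,\Box L^{\theta-1}$. This number is negative, because $L^{\theta-1}$ is a strictly concave function of $u_1^\theta+u_2^\theta$. The mean value theorem yields $a=O(\delta)$.

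Thus $\Phi:=(L')^\theta$ equals $f_1(u_1)+f_2(u_2)+O(\delta)$ on $[z,1]^2$. For $y\in[2z,1]$, homogeneity gives
$$\begin{aligned}(1-2^{-\theta})\Phi(1,y)&=\{\Phi(1,y)-\Phi(\tfrac12,y)\}+\{\Phi(\tfrac12,y)-\Phi(\tfrac12,\tfrac y2)\}\\&=\{\Phi(1,1)-\Phi(\tfrac12,1)\}+\{\Phi(y,y)-\Phi(y,\tfrac y2)\}+O(\delta).\end{aligned}$$
Hence $\Phi(1,y)=\alpha_1+\alpha_2y^\theta+O(\delta)$, with the bounded coefficients
$$\alpha_1:=\frac{\Phi(1,1)-\Phi(\frac12,1)}{1-2^{-\theta}},\qquad\alpha_2:=\frac{\Phi(1,1)-\Phi(1,\frac12)}{1-2^{-\theta}}.$$
In the same way, $\Phi(y,1)=\alpha_2+\alpha_1y^\theta+O(\delta)$.

The function $\Phi(1,\cdot)$ is convex and nondecreasing, and $\Phi(1,0)=1$. So, for $y\le2z$,
$$0\le\Phi(1,y)-1\le\Phi(1,4z)-\Phi(1,2z)=O(\delta+z^\theta).$$
It follows that $\alpha_1=1+O(\delta+z^\theta)$, and likewise for $\alpha_2$. Therefore $\Phi=L^\theta+O(\delta+z^\theta)$ on $\{|u|=1\}$. As $L,L'\ge1$ on this set, (ii) follows. $\square$

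### Construction of indistinguishable models

**Lemma 4** *Let $0<\varepsilon\le1/4$ and $L,L'\in\mathbb L$. Suppose that, for some admissible pair,*
$$\|T_bL-T_{b'}L'\|_\beta\le\eta:=\frac{M\varepsilon^\beta}{2\cdot5^\beta}.$$
*Then there are $P,P'\in\mathcal P$ with $L_P=L$, $L_{P'}=L'$ and $\mathcal N(P;\varepsilon,0)\cap\mathcal N(P';\varepsilon,0)\ne\emptyset$.*

*Proof* By symmetry, assume $|b'|=1$. Multiply $b$ and $b'$ by $B:=\varepsilon/2$, keeping the same names. Put $t:=1+L(b)$ and $t':=1+L'(b')$, both at most $5/4$.

Let $\Lambda$ be $t$ times the law of $tU$, where $U\sim C_L$. It has Lebesgue margins on $[0,t]$ and union function $L$ on $[0,1/2]^2$. Its restriction $\nu$ to $\{u_1>b_1,u_2>b_2\}$ is a probability measure. Denote the margins of $\nu$ by $G_j$ and its copula by $K$. Define $\Lambda',\nu',G_j',K'$ in the same way from $(L',b')$. For $|v|\le1/4$,
$$v_1+v_2-K(v)=T_bL(v),\qquad v_1+v_2-K'(v)=T_{b'}L'(v).$$

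In $\Lambda'$, replace $\nu'$ by the law with margins $G_j'$ and copula $K$, and call the result $\Lambda''$. The margins are unchanged. The union function changes at $u$ by $K'(v)-K(v)$, where $v_j=G_j'(u_j)\le u_j$. This change is zero if $|u|\le B$, since then some $v_j=0$. For $B<|u|\le1/4$, its absolute value is at most
$$\eta B(1+|u|/B)^{1+\beta}\le M(4/5)^\beta|u|^{1+\beta}.$$
After dividing the coordinates and the mass by $t'$, we get a copula whose union function is within $M|u|^{1+\beta}$ of $L'$ for $|u|\le1/5$.

It remains to put the two measures on a common scale. With quantile functions taken to be zero at zero, define
$$\psi_j(w):=\begin{cases}w-b_j,&w\le b_j,\\ w+(G_j')^{-1}(G_j(w)),&w>b_j.\end{cases}$$
Define $\psi_j'$ by exchanging primed and unprimed symbols. These maps are strictly increasing. Let $P$ be the image of $\Lambda/t$ under $(-\psi_1,-\psi_2)$, and $P'$ the image of $\Lambda''/t'$ under $(-\psi_1',-\psi_2')$. Both have continuous margins. By the preceding paragraph, they belong to $\mathcal P$ and have the required tail dependence functions.

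The measure $\nu$ and the replacement of $\nu'$ have the same image $\zeta$. It is the law of
$$\big(-G_j^{-1}(W_j)-(G_j')^{-1}(W_j)\big)_{j=1,2},\qquad W\sim K.$$
Thus $tP=\zeta+\chi$ and $t'P'=\zeta+\chi'$, where $\chi$ and $\chi'$ have masses $L(b)\le\varepsilon$ and $L'(b')\le\varepsilon$.

The measure $\chi'$ is carried by the union of the sets $\{y_j\ge0\}$ over those $j$ with $b_j'>0$. For such $j$ we have $b_j=0$, so $P(Y^{(j)}\ge0)=0$. The same holds with the roles exchanged. Hence $(\zeta+\chi+\chi')/(t+t'-1)$ lies in both neighborhoods. $\square$

### Proof of Theorem 1

The first statement is Lemma 2.

Let $0\le\tau\le\varepsilon\le1/4$. Suppose that $\Pi$ belongs to both $\mathcal N(P;\varepsilon,\tau)$ and $\mathcal N(P';\varepsilon,\tau)$, where $P,P'\in\mathcal P$ have functions $L,L'$. Let $\mu:=(1-\pi)P$ and $\mu':=(1-\pi')P'$ be the two clean components. The measure $\mu\vee\mu'$ has atomless margins and is dominated by $\Pi$.

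Apply Lemma 1 to $\mu\vee\mu'$, with $A_j=A_j^P(\tau)$ and $A_j'=A_j^{P'}(\tau)$. By (1), we have $\|\nu-\mu\|_1\le3\tau$, $\|\nu'-\mu'\|_1\le3\tau$ and $B\le\varepsilon+\tau$. Since $\ell_\mu(u)=(1-\pi)\ell_P(u/(1-\pi))$, Assumption $(\mathcal D)$ and (5) allow the choice
$$e(t)=2^\beta Mt^{1+\beta}+9\tau.$$
So (10) becomes
$$\Delta(L)B\le24M(4B)^\beta B+108\tau.\tag{13}$$
By (9) and (6), for all $t>0$ with $t\ge B$,
$$\|T_{b/t}L-T_{b'/t}L'\|_\infty\lesssim t^\beta+\tau/t.\tag{14}$$

If $\tau=0$ and $24M(4\varepsilon)^\beta<\Delta(L)$, then (13) forces $B=0$. Letting $t\downarrow0$ in (14) gives $L'=L$. Since $\Delta(L)\le1$ by (6), this proves the lower bound on $\varepsilon^*(L)$.

If $5(2\Delta(L)/M)^{1/\beta}<\varepsilon\le1/4$, then $\|T_bL-T_{b'}L'\|_\beta<\eta$ for some $L'$ and some admissible pair. By (8), we may perturb $L'$ within the convex set $\mathbb L$ so that $L'\ne L$. Lemma 4 then gives $\mathrm{Bias}(L;\varepsilon,0)>0$. $\square$

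### Proof of Theorem 2

*Upper bound.* We continue with (13) and (14).

If $L\notin\mathcal E$, then $B\le2\varepsilon_L$ and (13) give $B\le216\tau/\Delta(L)$. The case $\tau=0$ was settled above. For $\tau>0$, apply Lemma 3(i) to (14) with $t=\max(B,\tau^{1/(\beta+1)})$ and $z=B/t$. This gives $\|L-L'\|_\infty\lesssim\tau^{\beta/(\beta+1)}$.

If $L\in\mathcal E$, take
$$t=\max\big(\tau^{1/(\beta+1)},\,4\varepsilon^{\theta/(\beta+\theta)}\big),\qquad z=2\varepsilon/t\le\tfrac12.$$
Then $t^\beta+\tau/t\lesssim\tau^{\beta/(\beta+1)}+R_L(\varepsilon)$, and $z^\theta\le R_L(\varepsilon)$ when $\theta<\infty$. Apply part (i), (ii) or (iii) of Lemma 3, according as $\theta=1$, $1<\theta<\infty$ or $\theta=\infty$.

*Lower bound in $\varepsilon$.* Let $L\in\mathcal E$. Since the neighborhoods increase with $\tau$, it suffices to treat $\tau=0$.

If $\theta=\infty$, take $L'(u)=(1-\lambda)L(u)+\lambda(u_1+u_2)$ with $\lambda=\min(\eta/12,1)$. By (8), $\|T_{(1,0)}L-T_{(0,1)}L'\|_\beta\le\eta$. Lemma 4 gives a bias of at least $\lambda\gtrsim\varepsilon^\beta$.

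Now let $\theta<\infty$. After exchanging the coordinates if necessary, $L(1,y)-1\asymp y^\theta$ for $y\in(0,1]$. The proof of Lemma 2 supplies an admissible pair with $b_2'>0$ and $T_bL=T_{b'}L$. For small $y$, set
$$a:=L(1,y),\qquad L'(u):=\max\{u_1,L(u_1/a,u_2)\},\qquad b'':=(ab_1',b_2').$$
Then $L'\in\mathbb L$ and $\|L-L'\|_\infty\le a-1$. Also $L'(1,y/a)=1$, so $\|L-L'\|_\infty\asymp y^\theta$.

Whenever $u_2\ge yu_1$, we have $L'(au_1,u_2)=L(u)$. Thus (3) shows that
$$T_{b''}L'(v)=T_{b'}L(v)\qquad\text{if }|v|+2\le b_2'/y.$$
For the remaining $v$, we have $1+|v|\gtrsim1/y$, and (8) bounds the difference by $O(y^\theta(1+|v|))$. Hence
$$\|T_bL-T_{b''}L'\|_\beta\lesssim y^{\theta+\beta}.$$
Dividing $(b,b'')$ by a number in $[1,2]$ makes it admissible and, by (6), preserves this bound. Lemma 4 therefore applies when $y$ is a small constant times $\varepsilon^{\beta/(\beta+\theta)}$. The resulting bias is of order $y^\theta\asymp R_L(\varepsilon)$.

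*Lower bound in $\tau$.* Let $L\in\mathbb L$ and $t:=\tau^{1/(\beta+1)}/2>0$. One of the functions $|u|$ and $u_1+u_2$, say $L''$, satisfies $\|L''-L\|_\infty\ge1/2$.

The restriction of $C_L$ to $\{\min(u_1,u_2)\le t\}$ has mass in $[t,2t]$, and its margins agree with Lebesgue measure on $[0,t]$. Replace it by the measure with the same mass and margins whose copula is $C_{L''}$. This gives a copula $\widetilde C$ with union function $L''$ on $[0,t/2]^2$. Put
$$C':=(1-t^\beta)C_L+t^\beta\widetilde C,\qquad L':=(1-t^\beta)L+t^\beta L''.$$
The union function of $C'$ equals $L'$ on $[0,t/2]^2$. Elsewhere on $[0,1/2]^2$, it differs from $L'$ by at most $t^\beta|u|\le M|u|^{1+\beta}$.

So the laws $P,P'$ of $-U$ under $C_L,C'$ belong to $\mathcal P$. The measure $(P'-P)_+$ has mass $\lambda\le2t^{1+\beta}\le\tau$. Therefore $(P\vee P')/(1+\lambda)$ belongs to both neighborhoods, while $\|L-L'\|_\infty\ge t^\beta/2\asymp\tau^{\beta/(\beta+1)}$. $\square$

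### Proof of Theorems 3 and 4

Write $n_h:=nh^d$. Let $\Omega$ be the event that $N/n_h$ lies between two suitable positive constants and that $S$ contains at most $m$ outliers. By Chernoff's bounds, $\mathbb P(\Omega^c)$ is exponentially small in $\varepsilon n_h$. Since $\widehat L\le2$ on $[0,1]^2$ and $\#(\widehat S\triangle S^\circ)\le N$, the complement of $\Omega$ is negligible in all the expectations to be bounded. We work on $\Omega$, where $N_0:=\#S^\circ\ge N/2$.

For each $a>0$ and all sufficiently small $h$,
$$Hh^st^\gamma\le at+c_a\rho_n,\qquad t\ge0.\tag{15}$$
This is Young's inequality when $0<\gamma<1$, and is immediate otherwise.

*Step 1: the clean sample.* Condition on which observations are clean and which fall in the window. Then $S^\circ$ is an independent sample from a mixture of the laws $P_x$ with $\|x-x_0\|\le h$. Let $\Gamma(u)$ count its points with $V_1<u_1/N_0$ or $V_2<u_2/N_0$, and put
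$$Z(t):=\sup_{|u|\le t}|\Gamma(u)-\mathbb E\Gamma(u)|.$$
By (4), $\ell_{S^\circ}(\Gamma(u_1,0),\Gamma(0,u_2))=\Gamma(u)$. Together with $(\mathcal D)$, $(\mathcal H)$ and the inequality in (4), this gives, for $t=|u|\le N_0$,
$$|\ell_{S^\circ}(u)-L(u)|\le Mt(2t/N)^\beta+3Z(t)+3Hh^sN^{1-\gamma}t^\gamma+2.\tag{16}$$
For $t>N_0$, the first term alone is an upper bound.

We use the following inequality of Kiefer (1961). There is a universal constant $c_0$ such that the empirical distribution function $F_K$ of $K$ independent bivariate observations from $F$ satisfies $\mathbb P(\sqrt K\sup|F_K-F|>y)\le c_0e^{-y^2}$. Apply it, given $K=\Gamma(t,t)$, to the points counted by $\Gamma(t,t)$. Then $Z(t)\le K\sup|F_K-F|+|K-\mathbb EK|$, and the binomial moments give
$$\mathbb EZ(t)^4\lesssim\{1+\mathbb E\Gamma(t,t)\}^2\lesssim t^2,\qquad t\ge t_0:=1+N\rho_n.\tag{17}$$
The last inequality uses $(\mathcal H)$ and (15).

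Let $\xi:=\sup_u\{|\ell_{S^\circ}(u)-L(u)|-g(|u|)\}$. By (15) and (16),
$$\xi\le c_\varepsilon t_0+3Z(t_0)+\sum_{i\ge1}\big(3Z(2^it_0)-M\varepsilon^\beta2^{i-2}t_0\big)_+.$$
Since $(y-z)_+\le y^4/z^3$ for $y\ge0$ and $z>0$, (17) yields
$$\mathbb E(\xi\mathbb 1_\Omega)\le c_\varepsilon(1+n_h\rho_n).\tag{18}$$

*Step 2: a good trimming.* Let $\tau':=2\tau+c'\rho_n+1/n_h$ and $A_j:=\{V_j<\tau'\}$. If $c'$ is large enough, $(\mathcal H)$ and (15) give $\tau<P_x(A_j)\lesssim\tau'$ throughout the window. Upper half-planes are nested, so $A_j$ contains $\{1-F_j(y_j|x)\le\tau\}$. By (1), the expected number of outliers in $S\setminus(A_1\cup A_2)$ is $O(\tau n_h)$.

Put $q_j^*:=\min\{\#(S\cap A_j),m\}$ and $\omega:=\#(S_{q^*}\triangle S^\circ)$. On $\Omega$, we have $\#(S\cap A_j)-m\le\#(S^\circ\cap A_j)$. Therefore $\omega$ is at most the number of outliers outside $A_1\cup A_2$ plus $2\sum_j\#(S^\circ\cap A_j)$. It follows that
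$$\mathbb E(\omega\mathbb 1_\Omega)\lesssim1+n_h(\tau+\rho_n).\tag{19}$$

By (5), $D(\widehat q)\le D(q^*)\le D^*:=\xi+3\omega$. Let $L'$ attain the minimum defining $D(\widehat q)$. Lemma 1 applies to $\nu=S_{q^*}$ and $\nu'=\widehat S$, with the functions $L$ and $L'$, with $e=g+D^*$, and with $B\le m\le2\varepsilon N$.

*Step 3: proof of Theorem 4.* Since $\varepsilon\le\varepsilon_L$,
$$12g(2B)\le48M(8\varepsilon)^\beta B\le\Delta(L)B/2.$$
Hence (10) gives $B\le(24D^*+8)/\Delta(L)$, and
$$\#(\widehat S\triangle S^\circ)\le2B+\omega\lesssim1+\xi+\omega.$$
The first assertion follows from (18) and (19). The second follows from Markov's inequality, since (5) gives
$$\|\widehat L-\widehat L^\circ\|_\infty\le3\,\#(\widehat S\triangle S^\circ)/k.\tag{20}$$

*Step 4: proof of Theorem 3.* The choices of $h$ and $p$ imply
$$k\gtrsim r_n^{-2},\qquad h^sp^{\gamma-1}\le r_n,\qquad\rho_n/p\le r_n,\qquad p^\beta+\tau/p\lesssim r_n+\tau^{\beta/(\beta+1)}.$$
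By (18) and (19),
$$\mathbb E\big\{k^{-1}(1+D^*)\mathbb 1_\Omega\big\}\le c\,\tau^{\beta/(\beta+1)}+c_\varepsilon r_n.\tag{21}$$

Suppose first that $L\notin\mathcal E$. By (16) and (17), $\mathbb E\|\widehat L^\circ-L\|_\infty\lesssim p^\beta+r_n$. Step 3, (20) and (21) then give
$$\mathbb E\|\widehat L-L\|_\infty\le c\,\tau^{\beta/(\beta+1)}+c_\varepsilon r_n.$$

Suppose next that $L\in\mathcal E$. By the definition of $L'$,
$$\|\widehat L-L'\|_\infty\le e(k)/k\lesssim\varepsilon^\beta+p^\beta+D^*/k.$$
Take $t=\max(p,4\varepsilon^{\theta/(\beta+\theta)})$ and rescale (9) by $tN$. Lemma 3 applies with $z=2\varepsilon/t\le1/2$ and $\delta\lesssim t^\beta+(1+D^*)/k$. As in the proof of Theorem 2,
$$\|L-L'\|_\infty\lesssim R_L(\varepsilon)+p^\beta+(1+D^*)/k.$$
Since $\varepsilon^\beta\le R_L(\varepsilon)$, (21) yields
$$\mathbb E\|\widehat L-L\|_\infty\le c\big\{\tau^{\beta/(\beta+1)}+R_L(\varepsilon)\big\}+c_\varepsilon r_n.$$
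In both cases, the lower bound of Theorem 2 completes the proof. $\square$

## References

Basu, A., Harris, I. R., Hjort, N. L., Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika, 85*, 549–559.

Bhattacharya, S., Beirlant, J. (2019). Outlier detection and a tail-adjusted boxplot based on extreme value theory. arXiv:1912.02595.

Bhattacharya, S., Kallitsis, M., Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics, 13*, 1872–1925.

Bohnenblust, F. (1940). An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal, 6*, 627–640.

de Haan, L., Ferreira, A. (2006). *Extreme value theory: An introduction*. New York: Springer.

Dell'Aquila, R., Embrechts, P. (2006). Extremes and robustness: A contradiction? *Financial Markets and Portfolio Management, 20*, 103–118.

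Drees, H., Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis, 64*, 25–47.

Escobar-Bach, M., Goegebeur, Y., Guillou, A., You, A. (2017). Bias-corrected and robust estimation of the bivariate stable tail dependence function. *TEST, 26*, 284–307.

Escobar-Bach, M., Goegebeur, Y., Guillou, A. (2018a). Local robust estimation of the Pickands dependence function. *Annals of Statistics, 46*, 2806–2843.

Escobar-Bach, M., Goegebeur, Y., Guillou, A. (2018b). Local estimation of the conditional stable tail dependence function. *Scandinavian Journal of Statistics, 45*, 590–617.

Escobar-Bach, M., Goegebeur, Y., Guillou, A. (2020). Bias correction in conditional multivariate extremes. *Electronic Journal of Statistics, 14*, 1773–1795.

Falk, M., Padoan, S. A., Wisheckel, F. (2019). Generalized Pareto copulas: A key to multivariate extremes. *Journal of Multivariate Analysis, 174*, 104538.

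Fujisawa, H., Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis, 99*, 2053–2081.

Gardes, L., Girard, S. (2015). Nonparametric estimation of the conditional tail copula. *Journal of Multivariate Analysis, 137*, 1–16.

Goegebeur, Y., Guillou, A., Qin, J. (2023). Robust estimation of the conditional stable tail dependence function. *Annals of the Institute of Statistical Mathematics, 75*, 201–231.

He, X., Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Annals of Statistics, 21*, 314–337.

Hofert, M. (2021). Right-truncated Archimedean and related copulas. *Insurance: Mathematics and Economics, 99*, 79–91.

Huang, X. (1992). *Statistics of bivariate extremes*. PhD thesis, Erasmus University Rotterdam.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*, 73–101.

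Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics, 11*, 649–660.

Marshall, A. W., Olkin, I. (1967). A multivariate exponential distribution. *Journal of the American Statistical Association, 62*, 30–44.

Zou, J., Davis, R. A., Samorodnitsky, G. (2020). Extreme value analysis without the largest values: What can be done? *Probability in the Engineering and Informational Sciences, 34*, 200–220.
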